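# How Much Accuracy on the Line Makes a Domain Generalization Benchmark Misspecified?

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain generalization benchmark is *well-specified* when ignoring spurious features gives higher out-of-distribution (OOD) accuracy than optimizing in-distribution (ID) accuracy. The main theorem of Salaudeen et al. (2025a) states that well-specified shifts with exact *accuracy on the line* form a Lebesgue null set. It does not decide what follows from a line with scatter, from a line seen only among accurate classifiers, or from a Pearson correlation. We give sharp answers in all three cases. **Contributions.** (i) The null set is empty, and it stays empty up to an explicit tolerance that cannot be increased. (ii) A line among near-optimal classifiers certifies misspecification once it rises far enough. Starting from OOD accuracy $\beta$, the required rise is $(1-\beta)/2$ for arbitrary features and $(1-\sqrt\beta)^2$ for log-concave features. For symmetric log-concave features, any positive rise suffices. (iii) For log-concave features and random classifiers concentrating at the ID optimum, any non-vanishing ID–OOD correlation limits the benefit of ignoring spurious features to the square of that optimum's OOD error. The main tool is a sharp inequality between the accuracies of three linearly dependent classifiers.

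## 1 Introduction

A classifier can be accurate on its training domain because of cues that do not transfer. Pneumonia detectors, for example, can use traces of the hospital where an X-ray was taken (Zech et al., 2018). Domain generalization algorithms try to discard such spurious features (Arjovsky et al., 2019), and benchmarks judge them by their accuracy on a held-out domain.

On many benchmarks, these algorithms fail to improve on empirical risk minimization (Gulrajani and Lopez-Paz, 2021). The probit-transformed ID and OOD accuracies of trained models also tend to lie near an increasing line (Miller et al., 2021). Salaudeen et al. (2025a) connect the two observations. They argue that the line signals a *misspecified* benchmark, one that does not penalize spurious features.

Their Theorem 3 considers the set $\mathcal W_\epsilon$ of shifts that reverse the spurious correlation and yet follow a line to within $\epsilon$. It states that $\mathcal W_0$ has measure zero and that these sets are nested. This leaves three gaps between the theorem and the audit of a benchmark. Observed lines have $\epsilon>0$. Observed classifiers are accurate in distribution and may all use spurious features. Finally, audits report a correlation coefficient, which is much weaker than a uniform bound.

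We therefore ask: *how much of a line must be observed before a given benchmark is known to be misspecified?*

### 1.1 Our Contributions

- We replace "almost every shift at $\epsilon=0$" by "every shift for all $\epsilon\le\epsilon^\star$", with the optimal $\epsilon^\star$ and no tail or Lipschitz condition (Theorem 1).
- We require the line only among near-optimal classifiers, and determine how accurate a domain-general classifier can then be (Theorem 2). This is our main result.
- We weaken the line to a non-vanishing Pearson correlation (Theorem 3). This rules out well-specification for symmetric log-concave features and nearly rules it out for all log-concave features. For sub-Gaussian features, even correlation one gives no guarantee.
- We prove the geometric inequality behind the log-concave results (Lemma 1). It needs neither symmetry nor conditional independence, and triangles attain equality.

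## 2 Theoretical Analysis: Certifying Misspecification

### 2.1 Preliminaries

We use the model of Salaudeen et al. (2025a). The input $X=(Z_{\rm dg},Z_{\rm spu})\in\mathbb R^k\times\mathbb R^l$ consists of domain-general and spurious features, and $Y\in\{\pm1\}$. Write $S=YX=(U,V)$ for the label-signed features. A classifier is a nonzero vector $w\in\mathbb R^{k+l}$, with
$$
\operatorname{acc}_P(w)=P(w^\top S>0),\qquad q_P(w)=\Phi^{-1}(\operatorname{acc}_P(w)),
$$
where $\Phi$ is the standard normal distribution function.

A *split* is a pair $(P_{\rm ID},P_{\rm OOD})$ with the same law of $(Z_{\rm dg},Y)$. The conditional law of the spurious features may change arbitrarily. This includes the Lipschitz shifts $V\mapsto\phi(V)$, indexed by matrices $M$ with $\mathbb E\phi(V)=M\,\mathbb EV$, that Salaudeen et al. study. Any two laws of $S$ with the same $U$-marginal define a split: take an independent uniform sign $Y$ and set $X=YS$.

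**Assumption 1 (No Ties).** In both domains, $P(w^\top S=0)=0$ for every $w\ne0$.

Accuracy is then continuous, and $\operatorname{acc}(-w)=1-\operatorname{acc}(w)$. Let $w_X$ maximize ID accuracy. Let $w_{\rm dg}$ maximize it among classifiers that put no weight on $Z_{\rm spu}$. The accuracy of $w_{\rm dg}$ is the same in both domains, and we call it $\gamma$.

**Assumption 2 (Both Feature Types Help).** $1/2<\gamma<\operatorname{acc}_{\rm ID}(w_X)<1$.

In particular, $w_X$ and $w_{\rm dg}$ are linearly independent. Put $c=\Phi^{-1}(\gamma)$ and $s=q_{\rm ID}(w_X)$, so that $0<c<s$.

**Definition 1 (Well-Specified Split; Salaudeen et al., 2025a).** Let $\Delta=\gamma-\operatorname{acc}_{\rm OOD}(w_X)$. The split is *well-specified* if $\Delta>0$, and *misspecified* otherwise.

**Definition 2 (Accuracy on the Line for a Pool).** A set $\mathcal H$ of classifiers is *on the line* $(a,b,\epsilon)$ if
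$$
|q_{\rm OOD}(w)-a\,q_{\rm ID}(w)-b|\le\epsilon\qquad\text{for all }w\in\mathcal H .
$$

Salaudeen et al. take $b=0$. We orient the axes as in their Theorem 3 and read its line condition as holding for all classifiers, as in their Definition 6.

**Analysis Setting.** We call a domain *log-concave* if $S$ has a log-concave density. We call it *symmetric log-concave* if that density is also symmetric about its mean. Nondegenerate Gaussian laws of $S$ belong to the second class, whatever their covariance. We impose these conditions only on the OOD domain.

Our first lemma measures how far accuracy can dip between two good classifiers.

**Lemma 1 (Three-Classifier Inequality).** *Let $w_1,w_2$ be linearly independent classifiers with accuracies $\alpha_1,\alpha_2>1/2$ on a domain. Suppose a positive combination of them has accuracy $\beta<\min(\alpha_1,\alpha_2)$. Put*
$$
d_1=\alpha_1-\beta,\qquad d_2=\alpha_2-\beta,\qquad d_3=\alpha_1+\alpha_2-1 .
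$$

*(i) In every domain, $d_1+d_2+d_3\le1$.*

*(ii) In a log-concave domain, $\sqrt{d_1}+\sqrt{d_2}+\sqrt{d_3}\le1$.*

*(iii) In a symmetric log-concave domain, no such classifiers exist.*

Part (i) is a union bound, and part (iii) restates a theorem of Meyer and Reisner and of Ball. Part (ii) is our contribution. The proof is in Appendix A.2. The same argument applies to infinitesimal dips.

**Lemma 2 (Stationary Classifiers Are Nearly Optimal).** *Consider a log-concave domain on which no classifier is perfect. Accuracy is differentiable at every $w\neq0$. If $\nabla\operatorname{acc}(w_1)=0$ and $\alpha_1=\operatorname{acc}(w_1)>1/2$, then every classifier has accuracy at most $\alpha_1+(1-\alpha_1)^2$. In a symmetric log-concave domain, the bound is $\alpha_1$.*

The proof is in Appendix A.3.

### 2.2 Main Results

**Overview.** The three theorems use progressively less information. Theorem 1 assumes a line over all classifiers, Theorem 2 a line over the accurate ones, and Theorem 3 only a correlation over a random pool.

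**Theorem 1 (Benchmarks with Accuracy on the Line Are Misspecified Everywhere).** *Define*
$$
\epsilon^\star=\frac{c\,(s-c)}{s+c}.
$$

*(i) If all classifiers are on the line $(a,0,\epsilon)$ for some $a\in\mathbb R$, then*
$$
q_{\rm OOD}(w_X)\ge s-\frac{s+c}{c}\,\epsilon. \tag{1}
$$
*In particular, the split is misspecified whenever $\epsilon\le\epsilon^\star$.*

*(ii) Let $0<c<s$ and $\epsilon>\epsilon^\star$. There are an ID domain with these values of $c,s$, with $k=l=1$ and bounded independent $U,V$, a slope $a>0$, and a nonempty open interval of values $M$ with the following property. Each $M$ is realized by a well-specified Lipschitz shift that puts all classifiers on the line $(a,0,\epsilon)$.*

The proof is in Appendix A.4. Part (i) is elementary. Part (ii) shows that the exceptional set can have positive measure as soon as $\epsilon$ exceeds $\epsilon^\star$.

**Remark 1 (Reversal).** Salaudeen et al. define $\mathcal W_\epsilon$ through a reversal condition with a parameter $\delta$, which stands in for well-specification. They use it to obtain $P_{\rm OOD}(w_{\rm spu}^\top V>0)\le\delta$, where $w_{\rm spu}$ is the spurious block of $w_X$. A union bound then gives $\operatorname{acc}_{\rm OOD}(w_X)\le\gamma+\delta$. Hence, for $\delta<\Phi(s)-\gamma$, inequality (1) also excludes these shifts whenever
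$$
\epsilon<\frac{c\,\bigl(s-\Phi^{-1}(\gamma+\delta)\bigr)}{s+c}.
$$
In particular, the reversal example in their appendix cannot achieve arbitrarily small $\epsilon$ for all classifiers at once.

#### 2.2.1 Lines among Near-Optimal Classifiers

Theorem 1 relies on $w_{\rm dg}$ being on the line. An auditor who had that classifier could check Definition 1 directly. The more useful case is a line observed only on
$$
\mathcal H_\tau=\{w:\operatorname{acc}_{\rm ID}(w)\ge\tau\},
$$
often called a Rashomon set after Breiman (2001). For $\tau>\gamma$, every member of this pool uses spurious features.

**Theorem 2 (Sharp Certificates from a Local Line).** *Let $\gamma\le\tau<\Phi(s)$, and suppose $\mathcal H_\tau$ is on the line $(a,b,\epsilon)$. Set*
$$
\alpha=\Phi(as+b-\epsilon),\qquad \beta=\Phi\bigl(a\,\Phi^{-1}(\tau)+b+\epsilon\bigr),
$$
*and assume $\alpha>\beta\ge1/2$. Then $\operatorname{acc}_{\rm OOD}(w_X)\ge\alpha$ and $\gamma\le\Gamma$, where $\Gamma$ is given below.*

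| OOD domain | $\Gamma$ | The split is misspecified if |
|---|---|---|
| arbitrary | $1-(\alpha-\beta)$ | $\alpha-\beta\ge(1-\beta)/2$ |
| log-concave | $\beta+\Bigl(1-\dfrac{\beta}{1-\sqrt{\alpha-\beta}}\Bigr)_+^2$ | $\alpha-\beta\ge(1-\sqrt\beta)^2$ |
| symmetric log-concave | $\beta$ | always |

*The first two rows are sharp. Take any $s,\tau,a,b$ and $\epsilon\ge0$ for which $\alpha>\beta\ge1/2$ and $\beta<\Gamma<\tau<\Phi(s)$. Then some split of the stated type, with $k=l=1$ and bounded features, satisfies the hypotheses and has $\operatorname{acc}_{\rm OOD}(w_X)=\alpha$ and $\gamma=\Gamma$.*

The proof is in Appendices A.5 and A.6. If the line holds down to some $\tau<\gamma$, one may apply the theorem with $\tau=\gamma$.

The quantity $\alpha-\beta$ is the rise in OOD accuracy across the pool, after allowing for scatter. In each of the first two rows, the last column is equivalent to $\Gamma\le\alpha$, so neither condition can be weakened. For example, take $\beta=80\%$. Arbitrary features require a rise of 10 percentage points. For log-concave features, 1.12 points suffice. For Gaussian features, any rise suffices, however small the pool.

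#### 2.2.2 From Lines to Correlations

Salaudeen et al. declare a split misspecified when the Pearson correlation exceeds $0.3$, and note that this cutoff is a convention. We now give conditions under which such a rule is valid.

**Definition 3 (Concentrating Pool).** Random classifiers $W_n=w_X+\sigma_n\xi_n$ form a *concentrating pool* if $0<\sigma_n\to0$, the variables $\|\xi_n\|^4$ are uniformly integrable, and $\xi_n$ converges in law to a vector $\xi$ with an even density. Let $R_n$ be the Pearson correlation of $q_{\rm ID}(W_n)$ and $q_{\rm OOD}(W_n)$, set to zero if either is constant.

This describes repeated training with an asymptotically normal estimator of $w_X$. For instance, if $S\sim N(\mu,\Sigma)$ in distribution, one may take $W_n=\Sigma^{-1}\bar S_n$, where $\bar S_n$ is the mean of $n$ training examples.

**Theorem 3 (What a Non-Vanishing Correlation Certifies).** *Suppose $\operatorname{acc}_{\rm ID}$ is $C^2$ near $w_X$ with nonzero Hessian at $w_X$. Suppose also that no classifier is perfect OOD and that $\alpha=\operatorname{acc}_{\rm OOD}(w_X)>1/2$. Assume $R_n\not\to0$ for some concentrating pool.*

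*(i) If the OOD domain is symmetric log-concave, the split is misspecified.*

*(ii) If it is log-concave, then $\Delta\le(1-\alpha)^2$.*

*(iii) For each $\alpha\in(1/2,1)$, log-concave OOD domains can have $\Delta$ arbitrarily close to $(1-\alpha)^2$ while $R_n=1$ for all large $n$. With bounded features and no log-concavity, $\Delta$ can be arbitrarily close to the trivial bound $1-\alpha$, again with $R_n=1$ for all large $n$.*

The proof is in Appendix A.7. If the ID optimum has $90\%$ OOD accuracy, part (ii) leaves at most one percentage point to gain by removing spurious features.

## 3 Related Work

**Accuracy on the Line.** Miller et al. (2021) document the phenomenon and derive it in a Gaussian model. Mania and Sra (2020) explain it through the similarity of classifiers' predictions. Tripuraneni et al. (2021) obtain linear trends for random feature regression, and LeJeune et al. (2022) characterize monotone risk relations for regularized estimators. These works explain when a trend appears. We ask what a trend implies about classifiers outside the observed pool.

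Teney et al. (2022) and Sanyal et al. (2024) exhibit inverse trends, and Salaudeen et al. (2025b) find them on subsets of benchmarks whose aggregate trend is positive. Zuo and Wang (2026) and Li (2026) compare invariant prediction with empirical risk minimization in explicit shift models. The closest work is Salaudeen et al. (2025a), from which we take the model, the definition of well-specification, and the idea of using the line as a test.

**Halfspaces and Convex Geometry.** The symmetric case of Lemma 1 comes from the theory of floating bodies (Meyer and Reisner, 1991; Bobkov, 2010). In optimization it is known as the convexity of linear chance constraints (Lagoa et al., 2005). Triangles are the classical obstruction without symmetry; see the survey of Nagy et al. (2018).

Our proof of the asymmetric case combines the convex bodies of Ball (1988) with the Brunn–Minkowski inequality. Other inequalities for convex sets cut by three concurrent lines appear in Tsintsifas (1985) and the work cited there. To our knowledge, Lemma 1(ii) is new. When $\alpha_1=\alpha_2=1-\beta$, it gives $\beta\ge4/9$, the constant in Winternitz's theorem.

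## 4 Discussion

**Other Algorithms.** The proof of Theorem 2 bounds the OOD accuracy of every classifier whose ID accuracy is at most $\tau$. The proof of Theorem 3 bounds that of every classifier. Both therefore limit any domain generalization method that outputs a linear rule on the same features.

**Multiple Classes.** Theorem 1(i) uses only four accuracies, so it holds for any label set and model class under Assumption 2. The first row of Theorem 2 holds for multiclass linear scores, provided ID accuracy is continuous on the segment from $w_X$ to $w_{\rm dg}$. Indeed, if two score vectors both rank the true label strictly first, so does every convex combination of them.

**Other Metrics.** Replace $S$ by $X_+-X_-$, where $X_\pm$ are independent draws from the two classes. Then $P(w^\top S>0)$ is the area under the ROC curve, and all our upper bounds hold for that metric with the same proofs. This difference is log-concave whenever both class-conditional laws are. It is also symmetric if both are Gaussian or if one is a translate of the other.

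**The Pool Must Cover the Relevant Directions.** A variant of the Gaussian calculation of Miller et al. (2021) shows that arbitrary pools are not enough. Let $S\sim N(\mu,I)$ in distribution, with $\|\mu_{\rm dg}\|>\|\mu_{\rm spu}\|>0$. Apply $\phi(v)=-v$, so the OOD mean is $\mu'=(\mu_{\rm dg},-\mu_{\rm spu})$. This split is well-specified, since $\mu^\top\mu'/\|\mu\|<\|\mu_{\rm dg}\|$. Yet with $a=\mu^\top\mu'/\|\mu\|^2>0$, the hyperplane $(\mu'-a\mu)^\perp$ contains $w_X=\mu$, and its classifiers are on the line $(a,0,0)$.

### Limitations and Future Work

We work with population accuracies and a fixed representation. Theorem 3 is asymptotic in fixed dimension, so it does not justify a particular cutoff for overparameterized networks. The extremal splits in Theorems 2 and 3 have dependent feature blocks. Better constants may be possible under conditional independence.

## 5 Conclusion

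Accuracy on the line can certify that an individual benchmark is misspecified, even when the line has scatter and is observed only near the ID optimum. How much of the line is needed depends on the shape of the OOD distribution. Tail bounds alone require OOD error to halve across the pool. Log-concavity reduces the required rise to second order in the error, and adding symmetry makes any positive rise sufficient.

## Appendix A: Proofs

### A.1 Background from Convex Geometry

Log-concave densities are preserved by surjective linear maps and by convolution. Such a density decays at least exponentially, is continuous off the boundary of its convex support, and is positive in the interior of that support (Brazitikos et al., 2014). We also use three published results. Here $|\cdot|$ denotes area.

**(F1) Brunn–Minkowski.** For nonempty $\sigma$-compact $L,L'\subset\mathbb R^2$, we have $|L+L'|^{1/2}\ge|L|^{1/2}+|L'|^{1/2}$.

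**(F2) Ball's body** (Ball, 1988; Brazitikos et al., 2014, Section 2.5). Let $\nu$ have a log-concave density $f$ on $\mathbb R^2$, not necessarily even, with $0$ in the interior of its support. The star body $K$ with radial function
$$
\varrho(u)=\Bigl(2\int_0^\infty r f(ru)\,dr\Bigr)^{1/2},\qquad\|u\|=1,
$$
is a convex body with $0$ in its interior. By polar integration, $|K\cap C|=\nu(C)$ for every measurable cone $C$ with apex $0$. In particular, $|K|=1$.

**(F3) Symmetric quantiles** (due to Meyer and Reisner and to Ball; for measures, see Lagoa et al., 2005, and Bobkov, 2010). If $T$ has an even log-concave density and $p\in(1/2,1)$, then the $p$-quantile $N_p(w)$ of $w^\top T$ is a norm in $w$.

For a symmetric log-concave domain, apply (F3) to $T=S-\mathbb ES$ and put $G_p(w)=w^\top\mathbb ES-N_p(w)$. Then $G_p$ is positively homogeneous and superadditive, and
$$
P\bigl(w^\top S>G_p(w)\bigr)=p. \tag{2}
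$$
A log-concave distribution function is strictly increasing wherever its value lies in $(0,1)$. Hence $G_p(w)$ has the same sign as $\operatorname{acc}(w)-p$.

### A.2 Proof of Lemma 1: Three-Classifier Inequality

The key step is that certain sums of points of a convex body stay inside the body.

**Lemma 3.** *Let $K$ be a convex body with $0\in\operatorname{int}K$. Suppose $u_1,u_2,u_3\in K$, $-u_i\notin\operatorname{int}K$ for each $i$, and $0\in\operatorname{conv}\{u_1,u_2,u_3\}$. Then $u_1+u_2+u_3\in K$.*

*Proof.* Write $\sum_i\lambda_iu_i=0$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. If $\lambda_i>1/2$, then $-u_i=\frac{1-\lambda_i}{\lambda_i}z$ for some $z\in K$. The factor lies in $[0,1)$, so $-u_i\in\operatorname{int}K$, a contradiction. Thus the numbers $1-2\lambda_i$ are nonnegative, and they sum to one. Therefore
$$
u_1+u_2+u_3=\sum_i(1-2\lambda_i)u_i\in K.\qquad\square
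$$

For the body $K$ in (F2) and an open cone $C$, define the $\sigma$-compact set
$$
L(C)=\{u\in K\cap C:\ -u\notin\operatorname{int}K\}.
$$
It satisfies
$$
|L(C)|\ \ge\ |K\cap C|-|(-K)\cap C|\ =\ \nu(C)-\nu(-C). \tag{3}
$$

*Proof of Lemma 1.* Rescale $w_1,w_2$ so that the third classifier is $w_1+w_2$.

(i) This classifier is correct whenever both $w_1$ and $w_2$ are. Hence $\beta\ge\alpha_1+\alpha_2-1$, which is equivalent to the claim.

(ii) Let $\nu$ be the planar log-concave law of $(w_1^\top S,w_2^\top S)$. First assume that $0$ lies in the interior of its support. Define
$$
g_1(y)=y_1,\qquad g_2(y)=y_2,\qquad g_3(y)=-y_1-y_2 .
$$
For $\{i,j,m\}=\{1,2,3\}$, let $C_m=\{g_i>0,\ g_j>0\}$. Inclusion–exclusion gives
$$
\nu(C_m)-\nu(-C_m)=\nu(g_i>0)+\nu(g_j>0)-1 .
$$
For $m=1,2,3$, these differences are $d_2,d_1,d_3$. They are positive, so by (3) each $L(C_m)$ is nonempty.

We claim that any points $u_m\in C_m$, $m=1,2,3$, have $0$ in their convex hull. Otherwise some linear functional $g=\sum_i t_ig_i$ is positive at all three. Choose $m$ with $t_m$ maximal. Since $\sum_ig_i=0$, we have $g=\sum_{i\ne m}(t_i-t_m)g_i$. This is nonpositive on $C_m$, a contradiction.

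Lemma 3 now gives $L(C_1)+L(C_2)+L(C_3)\subseteq K$. By (F1) and (3),
$$
1=|K|^{1/2}\ge\sum_m|L(C_m)|^{1/2}\ge\sqrt{d_1}+\sqrt{d_2}+\sqrt{d_3}.
$$

For general $\nu$, apply this to $\nu*N(0,\eta I)$ and let $\eta\downarrow0$. The halfplane probabilities converge because $\nu$ gives no mass to lines. In particular, the strict hypotheses hold for small $\eta$, and the conclusion passes to the limit.

(iii) Choose $p$ strictly between $\max(\beta,1/2)$ and $\min(\alpha_1,\alpha_2)$. Then $G_p(w_1+w_2)\ge G_p(w_1)+G_p(w_2)>0$. This gives $\beta>p$, a contradiction. $\square$

### A.3 Proof of Lemma 2: Stationary Classifiers Are Nearly Optimal

The origin lies in the interior of the support of $S$. Otherwise a separating hyperplane would give a perfect classifier.

*Differentiability.* Let $f$ be the density of $S$. By rotation and homogeneity, it suffices to consider classifiers $(1,z)$ with $z$ near $0$. We have
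$$
\operatorname{acc}(1,z)-\operatorname{acc}(1,0)=\int z^\top y\int_0^1 f(-t\,z^\top y,\,y)\,dt\,dy .
$$
The hyperplane on which the first coordinate vanishes passes through the interior of the support. It therefore meets the boundary of the support in a set that is null within the hyperplane. So $f$ is continuous at $(0,y)$ for almost every $y$. Exponential decay and dominated convergence give
$$
\operatorname{acc}(1,z)-\operatorname{acc}(1,0)=z^\top\!\int y f(0,y)\,dy+o(\|z\|). \tag{4}
$$

*The log-concave bound.* Let $w_2$ have accuracy $\alpha_2>\alpha_1$. Since $\alpha_1>1/2$, it is linearly independent of $w_1$. Let $\nu$ be the law of $(w_1^\top S,w_2^\top S)$, with density $\tilde f$ and body $K$ from (F2).

Stationarity and (4), applied to $\nu$, give $\int r\tilde f(0,r)\,dr=0$. Equivalently, $\varrho(0,1)=\varrho(0,-1)$. Thus the point $u_3=(0,-\varrho(0,-1))$ belongs to $K$, and $-u_3\notin\operatorname{int}K$.

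Let $C=\{y_1>0,\,y_2>0\}$ and $C'=\{y_1<0,\,y_2>0\}$. Then
$$
\nu(C)-\nu(-C)=\alpha_1+\alpha_2-1>0,\qquad \nu(C')-\nu(-C')=\alpha_2-\alpha_1>0 .
$$
A segment from $C$ to $C'$ crosses the positive $y_2$-axis, so its endpoints and $u_3$ have $0$ in their convex hull. Lemma 3 gives $L(C)+L(C')+u_3\subseteq K$. By (F1) and (3),
$$
\sqrt{\alpha_1+\alpha_2-1}+\sqrt{\alpha_2-\alpha_1}\le1 .
$$
With $v=\sqrt{\alpha_2-\alpha_1}$, this implies $2\alpha_1-1+v^2\le(1-v)^2$. Hence $v\le1-\alpha_1$.

*The symmetric bound.* Again suppose $\alpha_2>\alpha_1$, and take $p=\alpha_1$. Then $G_p(w_1)=0$ and $\eta:=G_p(w_2)>0$, so $G_p(w_1+tw_2)\ge t\eta$ for $t>0$. By (2),
$$
\operatorname{acc}(w_1+tw_2)-\alpha_1\ \ge\ \nu\{0<y_1+ty_2\le t\eta\}.
$$
The density $\tilde f$ is bounded below on a disk about $0$. The right side is therefore at least a positive constant times $t$ for small $t$. This contradicts stationarity. $\square$

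### A.4 Proof of Theorem 1: Misspecification Everywhere

(i) Put $t=q_{\rm OOD}(w_X)$. The line condition at $w_X$ and at $w_{\rm dg}$ gives $as-t\le\epsilon$ and $c-ac\le\epsilon$. Hence
$$
c(s-t)=c(as-t)+s(c-ac)\le(s+c)\epsilon,
$$
which is (1). If $\epsilon\le\epsilon^\star$, then $t\ge c$.

(ii) We use a continuous version of the ColoredMNIST mechanism of Arjovsky et al. (2019). Let $Q_t$ have density $\Phi(t)$ on $(0,1)$ and $\Phi(-t)$ on $(-1,0)$. Take independent $U\sim Q_c$ and $V\sim Q_s$.

The increasing map from $Q_s$ to $Q_t$ is piecewise linear with finitely many pieces. It defines a Lipschitz shift with
$$
M=\frac{\Phi(t)-1/2}{\Phi(s)-1/2}.
$$

Under every $Q_t$, the magnitude is uniform on $(0,1)$ and independent of the sign. Thus, for $w=(w_1,w_2)$, the probability $\lambda=P(|w_1U|>|w_2V|)$ is the same in both domains. Probit accuracy is odd in $w$, so we may assume $w_2\ge0$. Then
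$$
\operatorname{acc}_{\rm ID}(w)=\lambda\Phi(\pm c)+(1-\lambda)\Phi(s),\qquad
\operatorname{acc}_{\rm OOD}(w)=\lambda\Phi(\pm c)+(1-\lambda)\Phi(t), \tag{5}
$$
where the sign is that of $w_1$. It follows that $w_X=(0,1)$ and $w_{\rm dg}=(1,0)$, and that the split is well-specified exactly when $t<c$.

First take $t=c$ and $a=2c/(s+c)\in(0,1)$. Note that $(1-a)c=as-c=\epsilon^\star$. Write $x=q_{\rm ID}(w)$ and $y=q_{\rm OOD}(w)$. We claim that $|y-ax|\le\epsilon^\star$.

With the plus sign in (5), we have $y=c$ and $x\in[c,s]$, so the claim holds. With the minus sign, we have $x\in[-c,s]$ and $y\le\min(x,c)$. Hence $y-ax\le(1-a)y\le\epsilon^\star$.

For the remaining lower bound, put
$$
\ell(x)=ax-\epsilon^\star,\qquad \kappa=\frac{\Phi(c)-\Phi(-c)}{\Phi(s)-\Phi(-c)} .
$$
By (5), $\Phi(y)-\Phi(\ell(x))$ equals
$$
D(x)=\Phi(-c)+\kappa\bigl(\Phi(x)-\Phi(-c)\bigr)-\Phi(\ell(x)).
$$
Since $\ell(-c)=-c$ and $\ell(s)=c$, we have $D(-c)=D(s)=0$. The derivative $D'(x)$ has the sign of the concave quadratic
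$$
\log(\kappa/a)-x^2/2+\ell(x)^2/2 .
$$
The normal density has a larger average on $[-c,c]$ than on $[-c,s]$, so $\kappa>a$. The quadratic is therefore positive at $-c$. Thus $D$ first increases and then decreases on $[-c,s]$, so $D\ge0$ there. This gives $y\ge ax-\epsilon^\star$ and proves the claim.

Finally, (5) shows that $q_{\rm OOD}$ converges uniformly in $w$ as $t\uparrow c$. For $\epsilon>\epsilon^\star$, every $t$ in some interval $(t_0,c)$ therefore gives a well-specified split on the line $(a,0,\epsilon)$. The corresponding values of $M$ form an open interval. $\square$

### A.5 Proof of Theorem 2: The Certificates

The segment from $w_X$ to $w_{\rm dg}$ avoids $0$. By continuity, it contains some $w\ne w_X$ with $\operatorname{acc}_{\rm ID}(w)=\tau$. Both $w$ and $w_X$ belong to $\mathcal H_\tau$, so
$$
\operatorname{acc}_{\rm OOD}(w)\le\beta<\alpha\le\operatorname{acc}_{\rm OOD}(w_X).
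$$

Every row has $\Gamma\ge\beta$, so we may assume $\gamma>\beta$. Then $w\neq w_{\rm dg}$, and Lemma 1 applies to $w_X,w_{\rm dg},w$ in the OOD domain. Its three differences are at least
$$
\alpha-\beta,\qquad\gamma-\beta,\qquad\alpha+\gamma-1 .
$$

Part (i) gives $\gamma\le1-\alpha+\beta$, which is the first row. Part (iii) shows that $\gamma>\beta$ is impossible in the third row.

For the second row, set $u=\sqrt{\alpha-\beta}$ and $v=\sqrt{\gamma-\beta}$. Part (ii) gives
$$
u^2+v^2+2\beta-1=\alpha+\gamma-1\le(1-u-v)^2 .
$$
Expanding yields $\beta\le(1-u)(1-v)$. Thus $v\le1-\beta/(1-u)$, which is the stated bound.

The split is misspecified whenever $\Gamma\le\alpha$. In the first row, this is equivalent to $\alpha-\beta\ge(1-\beta)/2$. In the second row, it is equivalent to $1-\beta/(1-u)\le u$, that is, $u\ge1-\sqrt\beta$. In the third row, it always holds. $\square$

### A.6 Proof of Theorem 2: Sharpness

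For $k=l=1$, the *profile* of a domain is $A(\theta)=\operatorname{acc}(\cos\theta,\sin\theta)$. We first show how to realize a prescribed profile while keeping the domain-general marginal fixed.

**Lemma 4 (Realizing a Profile).** *Let $A:[0,\pi]\to(0,1)$ be Lipschitz, with $A(\pi)=1-A(0)$ and total variation $T\le1$. Let $U_0$ be bounded, with a density bounded below near $0$ and $P(U_0>0)=A(0)$. Then there is a bounded vector $S=(U,V)$ with no ties, with profile $A$, and with $U$ distributed as $U_0$.*

*Proof.* Extend $A$ to the circle by $A(\theta+\pi)=1-A(\theta)$. Then $\int_0^{2\pi}(A')_+=T$. Draw an angle $\psi$ from the bounded density
$$
\rho(\psi)=\bigl(A'(\psi-\pi/2)\bigr)_++\frac{1-T}{2\pi}.
$$
The profile of $(\cos\psi,\sin\psi)$ is $B(\theta)=\int_{\theta-\pi/2}^{\theta+\pi/2}\rho$. Almost everywhere, $B'=(A')_+-(-A')_+=A'$. Since also $B(\theta)+B(\theta+\pi)=1$, we get $B=A$.

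Let $F$ and $G$ be the distribution functions of $U_0$ and $\cos\psi$. Both are continuous, and $F(0)=G(0)$. Set
$$
U=F^{-1}(G(\cos\psi)),\qquad V=U\tan\psi .
$$
Then $U$ has the required law and almost surely has the sign of $\cos\psi$. So $S$ is a positive multiple of $(\cos\psi,\sin\psi)$. It therefore has profile $A$ and no ties.

The function $G$ is Lipschitz near $0$, the function $F^{-1}$ is Lipschitz near $F(0)$, and $U$ is bounded. Hence $|U|\le C|\cos\psi|$ for some constant $C$, and $S$ is bounded. $\square$

Fix the numbers in the sharpness statement and put $\gamma=\Gamma$. For each of the two rows, we construct an OOD profile $A$ with the following property.

> **(P)** For some $\theta_1\in(0,\pi/2)$, the values of $A$ at $0,\theta_1,\pi/2,\pi$ are $\gamma,\beta,\alpha,1-\gamma$. The function $A$ is Lipschitz and strictly monotone between consecutive points of this list. It is $C^2$ near $\pi/2$, with $A''(\pi/2)<0$.

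**The OOD domain in the first row.** Choose any function satisfying (P). Since $\gamma=1-\alpha+\beta$, its total variation is
$$
(\gamma-\beta)+(\alpha-\beta)+(\alpha+\gamma-1)=1.
$$
Apply Lemma 4 with $U_0$ uniform on $[\gamma-1,\gamma]$.

**The OOD domain in the second row.** Put $u=\sqrt{\alpha-\beta}>0$ and $v=\sqrt{\gamma-\beta}>0$. The definition of $\Gamma$ gives $(1-u)(1-v)=\beta$. By the arithmetic–geometric mean inequality, $2-u-v\ge2\sqrt\beta>1$. Therefore
$$
x_1=\frac{1-v}{2},\qquad x_2=\frac{1-u}{2},\qquad x_3=\frac{u+v}{2}
$$
lie in $(0,1/2)$ and sum to one. Direct expansion gives
$$
4x_1x_2=\beta,\qquad 4x_2x_3=1-\alpha,\qquad 4x_1x_3=1-\gamma. \tag{6}
$$

Take the uniform law on a triangle $K$ in which the origin has barycentric coordinates $(x_1,x_2,x_3)$. Write the barycentric coordinates of a point $y$ as $x_i+\ell_i(y)$. The functions $\ell_i$ are linear and sum to zero. For $\{i,j,m\}=\{1,2,3\}$, define
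$$
g_m=\ell_i/x_i+\ell_j/x_j .
$$

For $z$ near $1/2$, the halfplane $\{z\ell_i/x_i+(1-z)\ell_j/x_j\le0\}$ cuts a triangle from $K$ at vertex $m$. It takes the fractions $x_i/z<1$ and $x_j/(1-z)<1$ of the two sides at that vertex. Its probability is therefore
$$
\frac{x_ix_j}{z(1-z)}. \tag{7}
$$
Taking $z=1/2$ and using (6), the scores $g_1,g_2,-g_3$ have accuracies $\alpha,\gamma,\beta$. Moreover,
$$
\sum_m(1-2x_m)g_m=2\sum_i\ell_i=0,
$$
so $-g_3$ is a positive combination of $g_1$ and $g_2$. The $g_m$ span the same space as the $\ell_i$, so $g_1,g_2$ are linearly independent.

Use $(U,V)=(g_2,g_1)$ as coordinates. This domain is bounded and log-concave, and $U$ has a density bounded below near $0$. Its profile has the four values in (P), with $\theta_1$ the direction of $-g_3$. Formula (7) gives a smooth nondegenerate maximum at $\pi/2$, since $z$ is a smooth local coordinate for $\theta$.

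It remains to check monotonicity. The angular density is continuous and proportional to the squared radial function of the triangle. Thus $A$ is $C^1$, and $A'(\theta)=0$ only if the decision boundary meets $\partial K$ at two opposite points $\pm y$. In that case $\ell_i(y)=-x_i$ and $\ell_j(y)=x_j$ for some $i\ne j$, so $g_m(y)=0$. Every critical direction is therefore one of the $\pm g_m$. This proves (P).

**The ID domain in both rows.** Since $1-\gamma<\beta$, there is a unique $\theta_2\in(\pi/2,\pi)$ with $A(\theta_2)=\beta$. Let $h$ be the increasing affine function with
$$
h(\Phi^{-1}(\beta))=\Phi^{-1}(\tau),\qquad h(\Phi^{-1}(\alpha))=s.
$$
Define $A_{\rm ID}=\Phi\circ h\circ\Phi^{-1}\circ A$ on $[\theta_1,\theta_2]$. Extend it linearly from $\gamma$ to $\tau$ on $[0,\theta_1]$, and from $\tau$ to $1-\gamma$ on $[\theta_2,\pi]$.

This Lipschitz function increases to $\Phi(s)$ at $\pi/2$ and then decreases. Its total variation is $2\Phi(s)-1<1$. Lemma 4 realizes it with the same $U$-marginal as the OOD domain, so we obtain a split.

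On $[\pi,2\pi]$, the ID profile is at most $\gamma<\tau$. Hence $w_X=(0,1)$, $w_{\rm dg}=(1,0)$, and $\mathcal H_\tau$ consists exactly of the directions in $[\theta_1,\theta_2]$.

On this pool, the residual $q_{\rm OOD}-a\,q_{\rm ID}-b$ is an affine function of $q_{\rm ID}\in[\Phi^{-1}(\tau),s]$. It equals $\epsilon$ at the left endpoint and $-\epsilon$ at the right endpoint. So the pool is on the line $(a,b,\epsilon)$. Finally, $w_X$ and $w_{\rm dg}$ have OOD accuracies $\alpha$ and $\Gamma$. $\square$

### A.7 Proof of Theorem 3: Non-Vanishing Correlations

(i) and (ii). By Lemma 2, it suffices to show that $g=\nabla q_{\rm OOD}(w_X)$ vanishes. Suppose that $g\ne0$.

The gradient of $q_{\rm ID}$ vanishes at its maximizer $w_X$. Its Hessian $H$ there is a positive multiple of the Hessian of $\operatorname{acc}_{\rm ID}$, so $H\ne0$. Both probit accuracies are bounded, because they are finite, scale-invariant and continuous on the sphere. Their local expansions therefore give a constant $C$ such that, for all $z\neq-w_X$,
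$$
|q_{\rm ID}(w_X+z)-s|\le C\|z\|^2,\qquad |q_{\rm OOD}(w_X+z)-q_{\rm OOD}(w_X)|\le C\|z\|. \tag{8}
$$

The same expansions and the tightness of $\xi_n$ give convergence in law:
$$
\left(\frac{q_{\rm ID}(W_n)-s}{\sigma_n^2},\ \frac{q_{\rm OOD}(W_n)-q_{\rm OOD}(w_X)}{\sigma_n}\right)\ \Longrightarrow\ \left(\tfrac12\xi^\top H\xi,\ g^\top\xi\right).
$$
By (8) and the uniform integrability of $\|\xi_n\|^4$, all first and second moments converge as well.

Both limiting coordinates have positive variance, since they are nonconstant polynomials of a vector with a density. The first is even in $\xi$ and the second is odd, so their covariance is zero. Correlation is unchanged by translation and positive rescaling. Hence $R_n\to0$, a contradiction.

(iii) Fix $\alpha$ and take $\beta\in[1/2,\alpha)$ close to $\alpha$. In either of the first two rows of Theorem 2, we then have $\beta<\Gamma<1$. Choose $\tau,s$ with $\Gamma<\tau<\Phi(s)<1$. Set $\epsilon=0$, and use the line through $(\Phi^{-1}(\tau),\Phi^{-1}(\beta))$ and $(s,\Phi^{-1}(\alpha))$.

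Consider the split from Appendix A.6. Its largest OOD accuracy is $\max(\alpha,\Gamma)<1$. By (P), its ID accuracy is $C^2$ near $w_X$ with nonzero Hessian.

Let $\xi_n$ be uniform on the unit ball. For large $n$, the classifier $W_n$ lies in $\mathcal H_\tau$ almost surely, and $q_{\rm ID}(W_n)$ is not constant. On $\mathcal H_\tau$, the two probit accuracies are related by an increasing affine function. Thus $R_n=1$.

Finally, $\Delta=\Gamma-\alpha$. As $\beta\uparrow\alpha$, this tends to $(1-\alpha)^2$ in the log-concave row and to $1-\alpha$ in the arbitrary row. $\square$
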